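# Equipment Replacement with Non-Vanishing Costs: Weaker Conditions for Optimality, and a Sharp Threshold under Random Prices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the replacement of a single asset over an infinite horizon when technology changes and total costs diverge. For bounded equipment lives, Schochetman and Smith showed that efficient schedules attain the least average cost (when finite) if the discounted data of period $t$ are $o(t)$, and are overtaking optimal if these data tend to zero. We first weaken the hypotheses. In particular, when per-period costs are nonnegative, the first conclusion holds however fast prices and operating costs grow, provided lives and salvage values are $o(t)$. Neither proviso can be relaxed to $O(t)$.

We then strengthen the conclusion for almost all prices. Suppose that lives and numbers of technologies are bounded, and that the discounted data are bounded by a nondecreasing scale $a_t$ with $a_{t+1}/a_t\to1$. Suppose also that the prices, divided by $a_t$, are drawn independently with uniformly bounded densities. Then almost surely the efficient schedule is unique, and each competitor is cheaper only on a set of horizons of density zero. This schedule is also average-overtaking optimal if $a_t=O(t/\log t)$. For every other such scale, there is a problem which almost surely has no average-overtaking optimal schedule.

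**Key Words:** efficient schedule, overtaking and average-overtaking optimality, reachability, random perturbation

**AMS Classifications:** Primary 90C39, Secondary 90B25, 60K35

## 1 Introduction and Background

We consider when to replace a machine, and with what, if the machines on offer change from period to period and service is needed forever ([4, 15]). When total costs diverge, some other criterion must be used to compare schedules. Average cost is a weak one, since it ignores every finite initial stretch. Overtaking is a strong one, but there may be no overtaking optimum.

Schochetman and Smith [14], building on [13], approach the problem through efficient schedules, which reach each of their states at least cost. They assume bounded lives and boundedly many technologies. Their main result [14, Theorem 2] has three parts:

- Efficient schedules exist.
- They are average optimal if the least average cost is finite and the discounted prices, operating costs and salvage values of period $t$ are $o(t)$.
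- They are overtaking optimal if, moreover, these data tend to zero.

Later work treats average optimality in nonstationary Markov decision processes [8, 17]. For stationary finite problems, the intermediate criterion of average overtaking always has an optimum [7, 16]. For nonstationary replacement costs that do not vanish, however, [14] gives only average optimality.

In this paper, we improve the theorem of [14] in two ways. First, we weaken its hypotheses for arbitrary prices (Theorem 1). Average optimality turns out to need growth conditions on lives and salvage values only.

Second, we strengthen its conclusion for costs that do not vanish, when lives and numbers of technologies are bounded. Suppose the prices are perturbed independently by an arbitrarily small fixed fraction of a slowly changing cost scale $a_t$. Then the efficient schedule almost surely overtakes every competitor outside a set of horizons of density zero. If $a_t=O(t/\log t)$, it also strictly overtakes every competitor in the mean (Theorem 2). This rate is exact, and overtaking itself can fail almost surely even for bounded costs (Theorem 3). The prices are drawn once and are known to the planner, so the optimization problem remains deterministic.

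Several ideas are borrowed. Comparing schedules at replacement epochs is the classical regeneration argument [4, 15]. Perturbing costs to obtain uniqueness appears in [12], and yields a unique Blackwell optimum for finite stationary games in [3]. Our bottleneck event adapts Ahlberg's regenerative event for first-passage percolation with identically distributed weights [1]; see also the memory loss property in [10]. The gap estimate uses the isolation argument of [5, 11].

The closest quantitative result we know is due to Aldous, Bordenave and Lelarge [2]. For one dynamic program with independent, identically distributed data, they use a block decomposition to show that altering a fraction $\delta$ of the optimal solution costs order $\delta^2$ per stage. This is the mechanism behind our $\sqrt N$ bound. Here the underlying data are nonstationary and may be unbounded, and the estimates must hold for all competitors and all large horizons at once.

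Section 2 sets up the model, and section 3 introduces the optimality criteria. Section 4 treats arbitrary prices and section 5 treats random prices. Section 6 shows that the results of section 5 are sharp.

## 2 The Mathematical Model

We use the model of [14], with discounting absorbed into the data. Period $j$ runs from *epoch* $j-1$ to epoch $j$. At epoch $t=0,1,\ldots$, there are $m_t$ types on offer, where $1\le m_t<\infty$. A *machine* $e=(t,k)$ is a unit of type $k$ bought at epoch $t$. It has a finite life $l(e)\ge1$ and the following nonnegative data, all in present value:

- a price $P(e)$;
- an operating cost $W_j(e)$ in each period $t<j\le t+l(e)$;
- a salvage value $S_u(e)$ at each epoch $t<u\le t+l(e)$.

The equipment initially in place counts as a type at epoch 0, priced at its salvage value. This adds the same constant to all total costs. Let $L_t$ be the longest life on offer at epoch $t$. Let $\hat S_t$ be the largest salvage value at epoch $t$, with $\hat S_0=0$.

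A *schedule* $x$ consists of *replacement epochs* $0=t_0<t_1<\cdots$ and machines $e_i$ bought at $t_i$ and sold at $t_{i+1}\le t_i+l(e_i)$. Let $X$ be the set of schedules. The *state* $s_N(x)$ is the machine in use in period $N$. The cost $c_j(x)$ of period $j$ is the operating cost of $s_j(x)$, plus any price paid at epoch $j-1$, less any salvage value received at epoch $j-1$. Put

$$C_N(x)=\sum_{j=1}^Nc_j(x),\qquad A(x)=\limsup_N\frac{C_N(x)}N,\qquad A^*=\inf_{x\in X}A(x).$$

We write $c\ge0$ if $c_j(x)\ge0$ for all $j$ and $x$. This is implicit in [14], where total cost is the supremum of the $C_N$. We assume it only where stated.

A *holding* is the purchase, use and sale of one machine. A *plan* $\pi$ from epoch $t$ to epoch $u$ is a succession of holdings covering that interval. Its cost $K(\pi)$ is the sum of its prices and operating costs, less all its salvage values, including the last. Given its endpoints, a plan is determined by its set of machines.

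Let $d(t,u)$ be the least cost of a plan from $t$ to $u$, and let $V(t)=d(0,t)$. We write $y[t,u]$ for the part of $y$ between two of its replacement epochs. Since the machine in use can be sold at any epoch,

$$V(N)\le C_N(y)-S_N(s_N(y))\le C_N(y),\qquad\forall y\in X,\ N\ge1.\tag{1}$$

## 3 Optimality Criteria and Regret

Write $D_N(y,x)=C_N(y)-C_N(x)$. A schedule $x$ is:

- **efficient** ($x\in X^e$) if $D_N(y,x)\ge0$ whenever $s_N(y)=s_N(x)$;
- **average optimal** ($x\in X^a$) if $A(x)=A^*<\infty$;
- **overtaking optimal** ($x\in X^o$) if $\liminf_ND_N(y,x)\ge0$ for all $y$;
- **weakly overtaking optimal** ($x\in X^w$) if $\limsup_ND_N(y,x)\ge0$ for all $y$;
- **average-overtaking optimal** ($x\in X^c$) if $\liminf_N\frac1N\sum_{n\le N}D_n(y,x)\ge0$ for all $y$;
- **overtaking optimal in density** ($x\in X^d$) if $\{n:D_n(y,x)<-\epsilon\}$ has density zero for all $y$ and all $\epsilon>0$.

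The first four criteria are considered in [14], and the fifth is Veinott's [16].

Define the *regret* of $y$ at epoch $t$ by

$$\rho_t(y)=K(y[0,\tau])-V(\tau),$$

where $\tau$ is the last replacement epoch of $y$ with $\tau\le t$. Since $V(u)\le V(t)+d(t,u)$, any replacement epochs $t<u$ of $y$ satisfy

$$\rho_u(y)-\rho_t(y)\ge K(y[t,u])-d(t,u)\ge0.\tag{2}$$

Thus $\rho_t(y)$ increases to a *total regret* $\rho(y)\in[0,\infty]$. If $e=s_N(y)$ was bought at epoch $t$, then

$$C_N(y)=\rho_{N-1}(y)+V(t)+P(e)+\sum_{j=t+1}^NW_j(e).\tag{3}$$

Only the first term on the right depends on how the state was reached, and it can be made zero. Hence $y$ is efficient if and only if $\rho(y)=0$.

The following facts are standard in substance (see [13]).

**Lemma 1** *We have $X^e\ne\emptyset$ and*

$$X^o\subseteq X^c\cap X^d,\qquad X^c\cup X^d\subseteq X^w\subseteq X^e.$$

*If $c\ge0$ and $A^*<\infty$, then $X^d\subseteq X^a$.*

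**Proof** For each $t$, some schedule has $\rho_t=0$, and hence zero regret at all earlier epochs. Each decision has finitely many options, so König's lemma gives an efficient schedule.

Suppose $\rho_t(x)>0$ at a replacement epoch $t$. Substituting a least-cost plan for $x[0,t]$ gives $y$ with $D_N(y,x)=-\rho_t(x)$ for all $N>t$. Thus $X^w\subseteq X^e$. The other displayed inclusions follow from the definitions.

Finally, let $x\in X^d$ and $y\in X$. For each $N$, there is $n$ with $N\le n\le N+o(N)$ and $D_n(y,x)\ge-1$. If $c\ge0$, then $C_N(x)\le C_n(x)\le C_n(y)+1$, so $A(x)\le A(y)$. QED

## 4 Optimality for Arbitrary Prices

The proof in [14] bounds the cost of steering one schedule into the state of another. At a replacement epoch, only a salvage value is at stake, and this allows weaker hypotheses. Put

$$\lambda=\limsup_t\frac{L_t}t,\qquad\sigma=\limsup_t\frac{\hat S_t}t.$$

Let $\underline W_j$ be the least operating cost of any machine usable in period $j$, and let

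$$\kappa_j=\min_k\big[P(j-1,k)+W_j(j-1,k)\big]-\underline W_j\ge0.$$

Our first main result is as follows.

**Theorem 1**

*(i) If $\hat S_t\to0$, then $X^w=X^e\ne\emptyset$.*

*(ii) If $c\ge0$ and $\lambda,\sigma,A^*$ are finite, then*

$$A(x)\le(1+\lambda)(A^*+\sigma),\qquad\forall x\in X^e.$$

*In particular, $X^e\subseteq X^a$ if also $\lambda=\sigma=0$.*

*(iii) If $L_t$ is bounded, $\hat S_t\to0$ and $\kappa_t\to0$, then $X^o=X^w=X^e$.*

*(iv) If $L_t$ and $m_t$ are bounded, $c\ge0$ and $A^*<\infty$, then $X^a\ne\emptyset$.*

**Proof** Let $x\in X^e$ and $y\in X$. At each replacement epoch $u\ge1$ of $x$, zero regret and (1) give

$$C_u(x)\le V(u)+\hat S_u\le C_u(y)+\hat S_u.\tag{4}$$

There are infinitely many such epochs, so (i) follows from Lemma 1.

For (ii) and (iii), let $t<N\le u$, where $t,u$ are consecutive replacement epochs of $x$. Then $t\to\infty$ with $N$, and $u\le N+L_t$, so $\limsup u/N\le1+\lambda$. If $c\ge0$, then $C_N(x)\le C_u(x)$. Now (4) gives $A(x)\le(1+\lambda)(A(y)+\sigma)$, which proves (ii).

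For (iii), comparison with one-period holdings gives

$$K(x[t,u])=d(t,u)\le\sum_{j=t+1}^u(\underline W_j+\kappa_j).$$

The operating costs of $x$ in periods $j>N$ are at least $\underline W_j$. Therefore, by (3),

$$C_N(x)\le V(t)+\sum_{j=t+1}^N\underline W_j+\sum_{j=t+1}^u\kappa_j+\hat S_u.$$

Also, $C_t(y)\ge V(t)$ and $c_j(y)\ge\underline W_j-\hat S_{j-1}$. Hence

$$D_N(y,x)\ge-\sum_{j=t+1}^u\kappa_j-\sum_{j=t}^u\hat S_j.$$

The right side tends to zero because $u-t$ is bounded.

For (iv), choose $y^k$ with $A(y^k)$ finite and tending to $A^*$. Describe states by type and age, so that they lie in one finite set. A diagonal argument gives an infinite set $\mathcal N$ of horizons along which, for each $k$, the state of $y^k$ is eventually constant and $C_N(y^k)/N$ tends to some $\xi_k\in[0,A(y^k)]$. Passing to a subsequence in $k$, we may assume that these constant states coincide and that $\xi_k$ converges.

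Choose $N_1<N_2<\cdots$ in $\mathcal N$ recursively, and set

$$\theta_0=0,\qquad\theta_k=\theta_{k-1}+C_{N_k}(y^k)-C_{N_k}(y^{k+1}).$$

Take $N_k$ so large that $s_{N_k}(y^k)=s_{N_k}(y^{k+1})$ and

$$\frac{|\theta_k|}{N_k}\le|\xi_k-\xi_{k+1}|+\frac1k,\qquad\frac{C_n(y^{k+1})}n\le A(y^{k+1})+\frac1k,\quad\forall n>N_k.$$

Let $z$ follow $y^1$ through period $N_1$, and follow $y^{k+1}$ in periods $N_k<n\le N_{k+1}$. In the latter periods, $C_n(z)=C_n(y^{k+1})+\theta_k$. Thus $A(z)\le A^*$. QED

**Remarks.** Lemma 1 and parts (ii) and (iii) contain Theorem 2 of [14]. Parts (i) and (ii) impose no growth condition on prices or operating costs, and do not require $L_t$ or $m_t$ to be bounded. Part (iii) allows unbounded operating costs. Part (iv) shows that, in the model of [14], a finite $A^*$ is always attained.

Neither $\lambda=0$ nor $\sigma=0$ can be dropped in (ii). When either is zero, the bound is attained, as the next two examples show.

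*Long lives.* Fix $\lambda>0$, and let all operating costs and salvage values be zero. Each epoch offers a machine of life 1 and price 1. For large $i$, epoch $i!$ also offers one of life $n_i=\lfloor\lambda\,i!\rfloor$ and price $n_i-\frac12$. Every holding costs at least its duration, except a full holding of a long-lived machine, which saves $\frac12$. So $V(t)\sim t$ and $A^*=1$. The schedule making all these savings is efficient, and its costs at horizons $i!+1$ show that its average cost is $1+\lambda$.

*Large salvage values.* Fix $\sigma>0$, and let each epoch offer one machine, of life 2. At even epochs, it has price 0, operating cost 1 and no salvage value. At odd epochs $t$, it has price $\sigma t$, operating cost $1+\sigma$, and salvage values $0$ at $t+1$ and $\sigma(t+2)$ at $t+2$. Then $c\ge0$. Every holding costs at least its duration, with equality except for one-period holdings begun at odd epochs. So $V(t)=t$ and $A^*=1$. The schedule replacing at $0,1,3,5,\ldots$ is efficient and has average cost $1+\sigma$.

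## 5 Bottlenecks and Optimality for Almost All Prices

We turn to stronger criteria for costs that do not vanish. Call a positive nondecreasing sequence $(a_t)$ a *scale* if $a_{t+1}/a_t\to1$. A problem has the **Random Price (RP)** property with scale $(a_t)$ if there are constants $L,m,\Lambda$ such that:

- $L_t\le L$ and $m_t\le m$ for all $t$;
- the price, operating costs and salvage values of each machine $(t,k)$ lie in $[0,a_t]$;
- the prices are independent, each $P(t,k)/a_t$ has a density bounded by $\Lambda$, and all other data are nonrandom.

For example, take any problem with bounded data, lives and numbers of types. Adding independent uniform variables on $[0,\epsilon]$ to its prices gives (RP) with a constant scale, for every $\epsilon>0$. If instead the data are bounded by a scale $a_t$, uniform variables on $[0,\epsilon a_t]$ give (RP) with scale $(1+\epsilon)a_t$.

We assume (RP) throughout this section. The letter $B$ denotes a constant depending only on $L,m,\Lambda$, which may change from line to line. Note that $\Lambda\ge1$. Put

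$$\delta=\frac1{4\Lambda},\qquad h=L\Big\lceil3+\frac{20L}\delta\Big\rceil,\qquad w=3h,\qquad q=4^{-mw},\qquad\eta=(1-q)^{-1/4}\in(1,2).$$

*Window* $i$ consists of the epochs in $[iw,(i+1)w)$. Write $\bar a_i=a_{(i+1)w}$, and fix $i_0$ such that $\bar a_i\le\eta a_{iw}$ for all $i\ge i_0$.

Reachability says that a schedule can be steered to a given state. The next lemma says that, with positive probability, every schedule of small regret must pass through a given epoch.

**Lemma 2** *For each $i\ge i_0$, there are a nonrandom epoch $b_i$ in window $i$ and an event $G_i$, determined by the prices in that window, with $\Pr(G_i)\ge q$ and the following property. On $G_i$, every schedule $y$ that does not replace at $b_i$ satisfies*

$$\rho_{(i+1)w}(y)-\rho_{iw}(y)\ge\delta a_{iw}.$$

**Proof** Write $T=iw$ and $a=a_T$. The data of machines bought in the window are at most $2a$. So each holding of such a machine costs at least $-2a$, and each one-period holding costs at most $4a$.

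Let $\mu(e)$ be a median of $P(e)$. Let $\gamma$ be a least-cost plan from $T$ to $T+w$ when prices are set to their medians. The *epochs of* $\gamma$ are its purchase epochs together with $T+w$. Choose one of them, $b_i$, strictly between $T+h$ and $T+2h$.

Let $G_i$ be the event that $P(e)\le\mu(e)-\delta a$ for each machine of $\gamma$, and $P(e)\ge\mu(e)+\delta a$ for every other machine bought in the window. There are at most $mw$ independent conditions, each of probability at least $\frac12-\Lambda\delta=\frac14$. Thus $\Pr(G_i)\ge q$.

Every part of $\gamma$ is least-cost at the median prices. So on $G_i$, for epochs $t<u$ of $\gamma$ and any plan $\pi$ from $t$ to $u$,

$$K(\pi)-K(\gamma[t,u])\ge\delta a\,\big|\pi\,\triangle\,\gamma[t,u]\big|,\tag{5}$$

where plans are viewed as sets of machines. By (2), it suffices to find replacement epochs $t<u$ of $y$ in $[T,T+w]$ with $K(y[t,u])\ge d(t,u)+\delta a$.

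Suppose first that $y$ shares with $\gamma$ an epoch $t\in[T,T+h]$ and an epoch $u\in[T+2h,T+w]$. Since $y$ does not replace at $b_i$, we have $y[t,u]\ne\gamma[t,u]$, and (5) gives the claim.

Otherwise, $y$ and $\gamma$ share no epoch in one of these two intervals. Let $t$ and $u$ be the first and last replacement epochs of $y$ in that interval, so that $u-t\ge h-2L\ge2L$. Let $t'\le t$ and $u'\ge u$ be the nearest epochs of $\gamma$.

Extend $y[t,u]$ to a plan from $t'$ to $u'$ by at most $2L$ one-period holdings. At least $h/L-2$ machines of $\gamma$ are bought in $[t,u)$, and none belongs to this plan. By (5),

$$K(y[t,u])+8La\ge K(\gamma[t',u'])+\delta a(h/L-2).$$

Next, delete the first and last holdings of $\gamma[t',u']$. Extend the remainder to a plan from $t$ to $u$ by at most $2L$ one-period holdings. This shows that

$$d(t,u)\le K(\gamma[t',u'])+4a+8La.$$

Hence $K(y[t,u])-d(t,u)\ge[\delta(h/L-2)-16L-4]a\ge\delta a$. QED

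Call $i\ge i_0$ *good* if $G_i$ occurs. A *segment* is a pair $(i,j)$ of consecutive good indices. Its *length* is $r=j-i$. Its *periods* are those with $b_i<n\le b_j$, and there are at most $2wr$ of them.

For any $i_0\le i<j$, let $\Delta(i,j)$ be the difference in cost between the second-best and best plans from $b_i$ to $b_j$. Set $\Delta(i,j)=\infty$ if there is only one plan. Define the *gap*

$$g(i,j)=\frac{\min\{\Delta(i,j),\ \delta a_{iw}\}}{\bar a_j}\le1.$$

We next show that few segments have small gaps.

**Lemma 3** *Let $v_j\in[0,1]$ be nonrandom and summable. Let $Z$ be the total length of the segments $(i,j)$ with $g(i,j)\le v_j(j-i)$. Then*

$$\Pr\Big(Z\ge B\big(z+\textstyle\sum_jv_j\big)\Big)\le\exp(-z),\qquad\forall z>0.$$

**Proof** Fix $i_0\le i<j$, and let $r=j-i$. Let $H(i,j)$ be the event that no index strictly between $i$ and $j$ is good. Each index fails to be good with probability at most $\eta^{-4}$, independently of the others. Also, $\bar a_j\le\eta^{r+1}a_{iw}$. We claim that

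$$\Pr\big(H(i,j),\ g(i,j)\le v\big)\le Bvr\eta^{-3r},\qquad\forall v\ge0.\tag{6}$$

If $\delta a_{iw}\le v\bar a_j$, then $1\le v\eta^{r+1}/\delta$, and (6) follows from $\Pr(H(i,j))\le\eta^{-4(r-1)}$.

Otherwise, $g(i,j)\le v$ means that $\Delta(i,j)\le v\bar a_j$. The two best plans differ in some machine $e$. One of them is then a best plan using $e$, and the other is a best plan avoiding $e$. For fixed $e$, the difference between these two minima has the form $P(e)-\tau_e$, where $\tau_e$ depends only on the other prices. Given those prices, the event $|P(e)-\tau_e|\le v\bar a_j$ has probability at most $2\Lambda v\eta^{r+1}$.

Moreover, $H(i,j)$ requires the failure of at least $r-2$ specified events $G_k$ that do not involve $P(e)$. This has probability at most $\eta^{-4(r-2)}$. Summing over the at most $2mwr$ machines bought in $[b_i,b_j)$ proves (6).

Now let $Y(i,j)=\eta^r$ if $H(i,j)$ occurs and $g(i,j)\le v_jr$, and let $Y(i,j)=0$ otherwise. This variable depends only on the prices at epochs in $[b_i,b_j)$. By (6),

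$$\sum_{i<j}\mathbb E\,Y(i,j)\le B\sum_jv_j\sum_{r\ge1}r^2\eta^{-2r}\le B\sum_jv_j.$$

We also have

$$\eta^Z\le\prod_{\text{segments}}\big(1+Y(i,j)\big)\le\sum_{\mathcal F}\prod_{(i,j)\in\mathcal F}Y(i,j),$$

where $\mathcal F$ runs over all finite families of pairs whose intervals $[b_i,b_j)$ are disjoint. The factors within each such family are independent. Therefore

$$\mathbb E\,\eta^Z\le\prod_{i<j}\big(1+\mathbb E\,Y(i,j)\big)\le\exp\Big(B\sum_jv_j\Big),$$

and Markov's inequality completes the proof. QED

**Lemma 4** *Almost surely, the following hold.*

*(i) There are infinitely many good indices. For all large $N$, each segment $(i,j)$ with $b_i<N$ satisfies $(j+1)w\le N+B\log N$.*

*(ii) There is exactly one efficient schedule $x^*$.*

*(iii) For every $y\in X$ and $n\ge1$,*

$$D_n(y,x^*)=\rho_{n-1}(y)+E_n(y),\qquad|E_n(y)|\le4La_n,$$

*and $E_n(y)=0$ whenever $s_n(y)=s_n(x^*)$.*

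*(iv) Say that $y$ deviates on a segment if $s_n(y)\ne s_n(x^*)$ in one of its periods. For every $y$ and $n$,*

$$\sum g(i,j)\,\bar a_j\le2\rho_n(y),\tag{7}$$

*where the sum is over the segments on which $y$ deviates and for which $(j+1)w\le n$.*

**Proof** (i) With probability at least $1-i^{-4}$, one of the $\lceil\log_\eta i\rceil$ indices following $i$ is good. Apply the Borel–Cantelli lemma.

(ii) The prices are independent and have densities. So almost surely, distinct plans with the same endpoints have distinct costs. By Lemma 2, an efficient schedule replaces at $b_i$ for every good $i$. Up to that epoch, it must be the unique least-cost plan. Existence comes from Lemma 1.

(iii) Adding a one-period holding gives $V(t+1)\le V(t)+2a_t$. Cutting off a least-cost plan one period early gives $V(t)\le V(t+1)+a_t$. Now subtract (3) for $x^*$ from (3) for $y$. The terms in $V$ differ by at most $2La_n$, and the price and operating terms differ by at most $(L+1)a_n$. All these terms agree when the states agree.

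(iv) Suppose $y$ deviates on $(i,j)$. Either $y$ fails to replace at one of $b_i,b_j$, or $y[b_i,b_j]$ differs from the least-cost plan $x^*[b_i,b_j]$. Lemma 2 in the first case, and (2) in the second, give

$$\rho_{(j+1)w}(y)-\rho_{iw}(y)\ge g(i,j)\,\bar a_j.$$

Each window lies in at most two of the intervals $[iw,(j+1)w)$. Summing gives (7). QED

Let

$$F_N=\max_{y\in X}\#\{n\le N:C_n(y)<C_n(x^*)\}.$$

This is the largest number of horizons up to $N$ at which a single competitor can be ahead of $x^*$. We can now state our second main result.

**Theorem 2** *Suppose (RP) holds with scale $(a_t)$. Then almost surely $X^e=\{x^*\}$, and the following hold.*

*(i) $F_N=o(N)$, and $F_N=O(\sqrt N)$ if $a_{2t}=O(a_t)$. In particular,*

$$X^d=X^w=X^e=\{x^*\}.$$

*If also $c\ge0$ and $A^*<\infty$, then $x^*$ is average optimal.*

*(ii) If $a_t=O(t/\log t)$, then, simultaneously for all $y\ne x^*$,*

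$$\lim_{N\to\infty}\frac1N\sum_{n=1}^N\big[C_n(y)-C_n(x^*)\big]=\rho(y)\in(0,\infty].\tag{8}$$

*In particular, $X^c=X^d=X^w=X^e=\{x^*\}$.*

**Proof** We apply Lemma 3 to countably many nonrandom choices of $(v_j)$ and $z$, with summable failure probabilities. None of these choices depends on $y$. By the Borel–Cantelli lemma, the resulting bounds on $Z$ hold eventually on one event of probability one. We work on that event, intersected with the event of Lemma 4.

(i) Let $M$ be a large power of 2, and put

$$J=2+\log_2(a_{4M}/a_M),\qquad v=\sqrt{J/M}.$$

Since $\log a_t=o(t)$, we have $J=o(M)$ and $v\le1$. Take $v_j=v$ if $(j+1)w\le4M$, and $v_j=0$ otherwise. With $z=\sqrt M$, Lemma 3 gives $Z\le B\sqrt{MJ}$ for all large $M$.

Fix $y$. Call a segment *leading* if it contains a period $n\in(M,2M]$ with $D_n(y,x^*)<0$. By Lemma 4, $y$ deviates on each leading segment $(i,j)$, and

$$M<(j+1)w\le4M,\qquad\rho_{iw}(y)\le\rho_{n-1}(y)<4L\bar a_j.$$

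Sort the leading segments by the value of $\lfloor\log_2\bar a_j\rfloor$. There are at most $J$ classes. Let $(i,j)$ be the last member of a class. Every member $(i',j')$ other than the last two satisfies $(j'+1)w\le iw$ and $\bar a_{j'}>\bar a_j/2$. By (7) at epoch $iw$, the gaps of these members sum to at most $16L$. The last two gaps are each at most 1. Hence the gaps of all leading segments sum to at most $18LJ$.

A leading segment not counted in $Z$ has length less than its gap divided by $v$. So the number of $n\in(M,2M]$ with $D_n(y,x^*)<0$ is at most

$$2w\Big(Z+\frac{18LJ}v\Big)\le B\sqrt{MJ},$$

uniformly in $y$. Sum over the powers of 2 below $N$. The total is $o(N)$ because $J=o(M)$, and it is $O(\sqrt N)$ if $J$ is bounded. The remaining assertions follow from Lemma 1.

(ii) Fix $y\ne x^*$. Then $\rho(y)>0$, since $y$ is not efficient. Let

$$Q_N=\sum(j-i)\,\bar a_j,$$

summed over the segments with $b_i<N$ on which $y$ deviates. For large $N$, these segments satisfy $(j+1)w\le N+B_1\log N\le2N$, where $B_1$ is the constant of Lemma 4(i). By Lemma 4(iii),

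$$\sum_{n\le N}|E_n(y)|\le O(1)+8Lw\,Q_N,\tag{9}$$

where $O(1)$ accounts for the periods before the first segment. We distinguish two cases.

*Case 1: $\rho(y)<\infty$.* Let $N$ be a power of 2, and put $v=\sqrt{\log N}/N$. Take $v_j=v$ if $(j+1)w\le2N$, and $v_j=0$ otherwise. Take $z=\sqrt{\log N}$. The numbers $\exp(-z)$ are summable over powers of 2, so eventually $Z\le B\sqrt{\log N}$.

A segment in $Q_N$ that is not counted in $Z$ has length less than $g(i,j)/v$. Thus (7) gives

$$Q_N\le a_{2N}Z+\frac{2\rho(y)}v=O\Big(\frac N{\sqrt{\log N}}\Big).$$

Since $Q_N$ is nondecreasing, $Q_N=o(N)$ along all integers. Now (8) follows from (9), Lemma 4(iii) and $\rho_n(y)\to\rho(y)$.

*Case 2: $\rho(y)=\infty$.* Let $N$ be any large integer. Put $k_j=N-(j+1)w$ and

$$v_j=\begin{cases}\min\{1,\ 32Lw/k_j\},&\text{if }k_j>0,\\1,&\text{if }-B_1\log N\le k_j\le0,\\0,&\text{otherwise.}\end{cases}$$

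Then $\sum_jv_j\le B\log N$. Taking $z=2\log N$, we get $Z\le B\log N$ for all large $N$.

Consider a segment in $Q_N$ that is not counted in $Z$. Its gap is at most 1, so $v_j<1$. Hence $k_j>0$, and its length is less than $g(i,j)k_j/(32Lw)$. Summing (7) over $0\le n<N$ gives

$$\sum g(i,j)\,\bar a_j\,k_j\le2\sum_{n<N}\rho_n(y),$$

where the left sum is over the segments with $k_j>0$ on which $y$ deviates. Consequently,

$$Q_N\le Ba_{2N}\log N+\frac1{16Lw}\sum_{n<N}\rho_n(y).$$

By (9) and Lemma 4(iii),

$$\frac1N\sum_{n\le N}D_n(y,x^*)\ge\frac1{2N}\sum_{n<N}\rho_n(y)-\frac{Ba_{2N}\log N+O(1)}N.$$

The first term on the right tends to infinity, and the second is bounded by hypothesis. This proves (8). Thus $x^*\in X^c$, and Lemma 1 gives the equalities. QED

**Remark.** Under the hypotheses of (ii), $x^*$ is also Blackwell optimal in the policy-by-policy sense of [6]. Indeed, for $0<\beta<1$,

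$$\sum_{j\ge1}\beta^{j-1}\big[c_j(y)-c_j(x^*)\big]=\sum_{N\ge1}(1-\beta)^2N\beta^{N-1}\cdot\frac1N\sum_{n\le N}D_n(y,x^*).$$

The weights on the right sum to 1, and each tends to 0 as $\beta\uparrow1$. By (8), the expression tends to $\rho(y)>0$. So $x^*$ is strictly cheaper than any given $y\ne x^*$ under all sufficiently mild additional discounting.

## 6 Sharpness of the Conditions

One family of examples shows the limits of Theorem 2. Given a positive nondecreasing sequence $(a_t)$, define the *rent-or-buy problem* as follows. Operating costs and salvage values are zero, and all prices are independent. For each $i\ge0$:

- epochs $2i$ and $2i+1$ each offer a *rental* of life 1, with price uniform on $[0.35a_{2i},\,0.4a_{2i}]$;
- epoch $2i$ also offers a *durable* machine of life 2, with price uniform on $[0.5a_{2i},\,a_{2i}]$.

If $(a_t)$ is a scale, this problem has property (RP) with $L=m=2$.

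**Theorem 3** *In the rent-or-buy problem, the following hold almost surely.*

*(i) $X^o=\emptyset$, and $F_N\ge\sqrt N/5$ for all large $N$.*

*(ii) If $\limsup_ta_t(\log t)/t=\infty$, then $X^c=\emptyset$.*

*(iii) If $a_t=\zeta^t$ with $\zeta>1$, then $X^d=\emptyset$.*

**Proof** Every schedule replaces at each even epoch. Let *block* $i$ consist of periods $2i+1$ and $2i+2$. Let $a_{2i}U_i$ be the sum of its two rental prices, less its durable price. The $U_i$ are independent and identically distributed, $U_i<1$, and

$$\Pr(0<U_i\le v)=2v,\qquad0\le v\le\tfrac15.$$

Almost surely, no $U_i$ is zero. The unique efficient schedule $x^*$ then holds the durable machine throughout block $i$ if $U_i>0$, and rents twice otherwise. By Lemma 1, to show that $X^o$, $X^c$ or $X^d$ is empty, it suffices to exclude $x^*$.

Let $I$ be a set of blocks with $U_i>0$. Let $y_I$ rent in those blocks and agree with $x^*$ elsewhere. The durable price exceeds the first rental price by at least $a_{2i}/10$. Hence

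$$D_n(y_I,x^*)\le\sum_{i\in I,\ 2i+2\le n}a_{2i}U_i-\frac1{10}\sum_{i\in I,\ 2i+1=n}a_{2i}.\tag{10}$$

(i) Almost surely, we can choose an infinite $I$ with $\sum_{i\in I}U_i\le1/20$. Then (10) is at most $-a_0/20$ at $n=2i+1$, for every $i\in I$. So $x^*\notin X^o$.

For the second assertion, let

$$I=\big\{i<\lfloor N/2\rfloor:0<U_i\le1/(4\sqrt N)\big\}.$$

Its size is binomial, with mean asymptotic to $\sqrt N/4$. The Chernoff bound [9] and the Borel–Cantelli lemma give $\sqrt N/5\le|I|\le\sqrt N/3$ for all large $N$. Then $\sum_{i\in I}U_i\le1/12$, so (10) is negative at each of the $|I|$ horizons $2i+1$.

(ii) By hypothesis and monotonicity, we can choose nonrandom integers $M_p\ge2$ such that $M_{p+1}\ge2M_p$, $\sum_p1/\log M_p<\infty$, and

$$\frac{a_{2M_p}\log M_p}{3200M_p}\ge1+\sum_{i<2M_{p-1}}a_{2i},\qquad\forall p\ge2.\tag{11}$$

For each $M=M_p$ and $1\le k\le M$, put block $i=2M-k$ into $I$ if $0<U_i\le1/(40k)$.

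The number of blocks selected at stage $p$ has mean at least $(\log M)/20$, and its variance is at most its mean. By Chebyshev's inequality, it falls below $(\log M)/40$ with probability at most $80/\log M$. Almost surely, this happens for only finitely many $p$.

Sum (10) over $n\le4M$. Each block selected at stage $p$ contributes

$$a_{2i}\Big[(2k-1)U_i-\frac1{10}\Big]\le-\frac{a_{2M}}{20}.$$

Earlier stages contribute at most $4M\sum_{i<2M_{p-1}}a_{2i}$, and later stages contribute nothing. By (11),

$$\frac1{4M_p}\sum_{n\le4M_p}D_n(y_I,x^*)\le-1$$

for all large $p$. Thus $x^*\notin X^c$.

(iii) Let $\epsilon=\min\{1/5,\ (\zeta^2-1)/20\}$ and $I=\{i:0<U_i\le\epsilon\}$. Almost surely, $I$ has positive density. For $i\in I$ and $n=2i+1$, the bound (10) is at most

$$a_{2i}\Big(\frac\epsilon{\zeta^2-1}-\frac1{10}\Big)\le-\frac1{20}.$$

Thus $x^*\notin X^d$. QED

**Remark.** The exceptional null set in Theorem 2 cannot be removed. Take $a_t=1$, all rental prices $3/8$, and durable price $3/4-2^{-i}/100$ in block $i$. The unique efficient schedule always buys. For the schedule that always rents, (10) is at most $1/50$ at even horizons and at most $1/50-1/10$ at odd ones. Hence $X^c=X^d=\emptyset$.

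Theorems 2 and 3 together give an exact threshold. For a given scale, every problem with property (RP) almost surely has an average-overtaking optimal schedule if and only if $a_t=O(t/\log t)$. Thus, within a logarithmic factor of the $o(t)$ range in which [14] obtains average optimality, almost every such problem has a single schedule that strictly overtakes all others in the mean. Beyond this threshold, the same schedule remains overtaking optimal in density for every scale, although this can fail under exponential growth.

## References

[1] Ahlberg, D. 2015, Asymptotics of first-passage percolation on one-dimensional graphs. *Advances in Applied Probability.* **47** 182-209.

[2] Aldous, D. J., C. Bordenave and M. Lelarge. 2009, Dynamic programming optimization over random data: the scaling exponent for near-optimal solutions. *SIAM Journal on Computing.* **38** 2382-2410.

[3] Asadi, A., K. Chatterjee and R. Luo. 2026, Algorithms with smoothed polynomial-time complexity for deterministic discounted-sum and mean-payoff games. arXiv:2610.14150.

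[4] Bean, J. C., J. R. Lohmann and R. L. Smith. 1994, Equipment replacement under technological change. *Naval Research Logistics.* **41** 117-128.

[5] Beier, R. and B. Vöcking. 2006, Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing.* **35** 855-881.

[6] Dekker, R. and A. Hordijk. 1988, Average, sensitive and Blackwell optimal policies in denumerable Markov decision chains with unbounded rewards. *Mathematics of Operations Research.* **13** 395-420.

[7] Denardo, E. V. and B. L. Miller. 1968, An optimality condition for discrete dynamic programming with no discounting. *Annals of Mathematical Statistics.* **39** 1220-1227.

[8] Guo, X., Y. Huang and Y. Zhang. 2024, On average optimality for non-stationary Markov decision processes in Borel spaces. *Mathematics of Operations Research.* doi:10.1287/moor.2023.0169.

[9] Janson, S., T. Łuczak and A. Ruciński. 2000, *Random Graphs*, chapter 2. Wiley, New York.

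[10] Mairesse, J. 1997, Products of irreducible random matrices in the (max,+) algebra. *Advances in Applied Probability.* **29** 444-477.

[11] Mulmuley, K., U. V. Vazirani and V. V. Vazirani. 1987, Matching is as easy as matrix inversion. *Combinatorica.* **7** 105-113.

[12] Ryan, S. M. and J. C. Bean. 1989, Degeneracy in infinite horizon optimization. *Mathematical Programming.* **43** 305-316.

[13] Schochetman, I. E. and R. L. Smith. 2005, Optimality criteria for deterministic discrete-time infinite horizon optimization. *International Journal of Mathematics and Mathematical Sciences.* **2005:1** 57-80.

[14] Schochetman, I. E. and R. L. Smith. 2005, Infinite horizon optimality criteria for equipment replacement under technological change. Manuscript dated April 29, 2005.

[15] Sethi, S. and S. Chand. 1979, Planning horizon procedures for machine replacement models. *Management Science.* **25** 140-151.

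[16] Veinott, A. F. 1966, On finding optimal policies in discrete dynamic programming with no discounting. *Annals of Mathematical Statistics.* **37** 1284-1294.

[17] Wachs, A. O., I. E. Schochetman and R. L. Smith. 2011, Average optimality in nonhomogeneous infinite horizon Markov decision processes. *Mathematics of Operations Research.* **36** 147-164.
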